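# HOW FAR BELOW THE CEILING: THE MARGIN LAW AND THE SQUARE LAW OF LABEL-FREE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selector that reads $n$ model samples and no gold label cannot beat the *identification ceiling* $V^*$, the accuracy of a Bayes rule that knows the model's output law. The existing theorem proves this bound and, under regularity conditions, convergence to it. It gives no rate, and its ceiling is not observable. We prove a finite-budget version for every prior and every shortlist depth. For a feature with $d$ values, the distance to the ceiling is bounded on both sides by one Kullback–Leibler margin functional, up to a small change of budget and factors independent of $n$ and of the prior. This gives the exact order of every power-law deficit and the exact exponent of every exponential one. We then show that the joint law of the truth and $k$ samples determines the accuracy of every selector at budget $n$ to within $\exp(-\frac14(k/\sqrt n-\sqrt d)_+^2)$. Up to twice that error, $V^*$ can be replaced by the lowest ceiling consistent with the $k$-sample law. The replacement is valid up to budgets of order $k+k^2/d$, and this order is optimal.

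## 1 INTRODUCTION

Drawing more samples from a reasoning model keeps raising the chance that one of them is right (Brown et al., 2024), but the accuracy of a vote among them levels off (Wang et al., 2023; Bay & Yearick, 2026). Anonymous (2027, Theorem 2.1) showed that every label-free rule meets such a limit. Let $\theta$ be the model's output law on one problem, $\mathcal T_n$ the best accuracy available from $n$ samples, and $V^*$ the best accuracy of a rule that is told $\theta$. Then $\mathcal T_n\le V^*$. If $\theta$ is identifiable and the posterior of the truth is almost surely continuous, then also $\mathcal T_n\to V^*$. We call this the *ceiling theorem*.

The bound is the same at $n=1$ as at $n=10^6$, and it depends on $\theta$, which no experiment observes. *How far below the ceiling is the best selector at a given budget?* And *which ceiling can be established from finitely many samples per problem?*

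The first answer is geometric. Let an adversary replace $\theta$ by any law $x$, with the resulting regret discounted by $e^{-n\,\mathrm{KL}(x\|\theta)}$. The loss of the best rule against this adversary matches the deficit

$$\Delta_n=V^*-\mathcal T_n .$$

The second answer is algebraic. The law of $n$ samples is a polynomial of degree $n$ in $\theta$, but it is uniformly close to one of degree about $\sqrt{nd}$. That many samples per problem therefore determine everything a selector can do with $n$.

**Contributions.**

1. **A margin law.** The inequality $\Delta_n\ge0$ and the conditional limit $\Delta_n\to0$ become matching finite-$n$ bounds, with no condition on the prior (Theorem 2.1(ii)).
2. **A square law.** The ceiling $V^*$ is replaced by a lower one that depends only on the labelled $k$-sample law, for budgets up to order $k^2/d$ (Theorem 2.1(iii)).
3. **Sharpness.** Beyond that order, a prior whose first $k$ samples are exactly independent of the truth can allow almost perfect selection (Theorem 2.2).

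**Scope.** We keep the conditional i.i.d. model of the ceiling theorem. Convergence holds for arbitrary per-sample features. The two quantitative laws concern features with finitely many values, such as answer counts or answers paired with a discrete score.

## 2 THE FINITE-BUDGET CEILING

**Setup.** The true answer $a^*$ lies in a finite alphabet $\mathsf A$. A *feature* is a fixed statistic of one sample, valued in a standard Borel space, from which that sample's answer can be read. It may be the answer itself or the whole trace. Write $\theta$ for its law on a given problem and $\mathcal D$ for the prior of $(a^*,\theta)$.

**Assumption 1.** Given $(a^*,\theta)$, the feature values $X_1,X_2,\dots$ are i.i.d. with law $\theta$.

Let $\mathsf A(x)$ be the set of answers that have positive mass under a law $x$, or that occur in a sequence $x$. Fix a depth $L\ge1$. We record a randomized shortlist by its inclusion probabilities, so the admissible shortlists form the set

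$$\mathcal S(x)=\operatorname{conv}\{\mathbf 1_S:\ S\subseteq\mathsf A(x),\ |S|\le L\}.$$

A *selector* maps each sample sequence $w$ to some $g(w)\in\mathcal S(w)$. With $p_\theta(a)=\mathbb P[a^*=a\mid\theta]$, put

$$\mathcal T_n=\sup_g\mathbb E\big[g(X_{1:n})_{a^*}\big],\qquad v(\theta)=\max_{s\in\mathcal S(\theta)}\langle p_\theta,s\rangle,\qquad V^*=\mathbb E\,v(\theta).$$

At $L=1$ these are the quantities of the ceiling theorem. The *regret* $r(\theta,s)=v(\theta)-\langle p_\theta,s\rangle$ is affine in $s$ and lies in $[0,1]$ for $s\in\mathcal S(\theta)$. By Assumption 1,

$$\Delta_n=\inf_g\mathbb E\,r\big(\theta,g(X_{1:n})\big).$$

Suppose now that the feature takes values in $[d]$, and let $\Sigma$ be the simplex of laws on $[d]$. The *margin functional* is

$$\mathcal M(t)=\inf_h\ \mathbb E\Big[\sup_{x\in\Sigma}\ r\big(\theta,h(x)\big)\,e^{-t\,\mathrm{KL}(x\|\theta)}\Big],\qquad t>0,$$

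where $h$ ranges over all maps with $h(x)\in\mathcal S(x)$. Its definition involves no samples.

The *probe law* $P_k$ is the joint law of $(a^*,X_{1:k})$. It is the population quantity estimated by a labelled benchmark with $k$ samples per problem. The *probe ceiling* is

$$V_k^\flat=\inf\{V^*(\mathcal D'):\ \mathcal D'\text{ has the same probe law }P_k\text{ as }\mathcal D\}.$$

It depends only on $P_k$, and $V_k^\flat\le V^*$.

**Theorem 2.1 (Finite-budget identification ceiling).** *Under Assumption 1, the following hold for every prior and every depth $L$.*

***(i)*** *For every feature, $\mathcal T_n$ is nondecreasing and converges to $V^*$.*

***(ii) (Margin law.)*** *If the feature takes $d\ge2$ values, then for all $n\ge1$ and $\delta\in(0,1)$,*

$$\delta^{\,d-1}\,\mathcal M\Big(\frac n{1-\delta}+d-1\Big)\ \le\ V^*-\mathcal T_n\ \le\ \delta^{-(d-1)}\,\mathcal M\big((1-\delta)n\big).$$

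***(iii) (Square law.)*** *For such a feature and all $k,n\ge1$, put*

$$\varepsilon_{k,n}=\exp\Big(-\tfrac14\big(k/\sqrt n-\sqrt d\big)_+^2\Big).$$

*There is a linear map, independent of the prior, that sends $P_k$ to a probability law within total variation $\varepsilon_{k,n}$ of $P_n$. Hence $P_k$ determines the accuracy of every selector at budget $n$, and $\mathcal T_n$ itself, to within $\varepsilon_{k,n}$. Moreover,*

$$\mathcal T_n\ \le\ V_k^\flat+2\varepsilon_{k,n}.$$

Part (i) contains the ceiling theorem and drops both of its regularity conditions. Its proof is Doob's (1949) martingale argument, and we claim no novelty for it. Parts (ii) and (iii) are the new results.

The proofs are in Appendices A and B. For the lower bound in (ii), we turn any selector into a rule on $\Sigma$ by feeding it draws from a suitably weighted urn. For (iii), we truncate the spherical-harmonic expansion of the *square roots* of the sample probabilities. Rotation symmetry makes the truncation error the same at every $\theta$, which avoids any logarithmic loss.

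One construction shows that the dependence on $d$ in both parts is needed.

**Theorem 2.2 (Sharpness).** *Let the feature take $d\ge2$ values carrying $q\ge2$ distinct answers, and let $k\ge d$. There is a prior under which $a^*$ is uniform on those answers and independent of $X_{1:k}$, and for which*

$$V_k^\flat\le L/q,\qquad V^*=1,\qquad \mathcal T_n\ge1-\frac{200\,k}{\sqrt{nd}}\quad\text{for all }n.$$

*If $L=1$, $k=d$, and there are two answers with $d/2$ feature values each, this prior has $\Delta_d\ge1/2$ and $\mathcal M(t)\le e^{-t/64800}$. So at fixed $\delta$, the factor in the upper bound of the margin law must grow exponentially in $d$.*

## 3 EVERY PRIOR HAS A RATE, AND ITS MARGINS SET IT

For $|S|\le L$, let $F_S$ be the closed support of the measure

$$\lambda_S(d\theta)=\mathbf 1\{S\subseteq\mathsf A(\theta)\}\,r(\theta,\mathbf 1_S)\,\mathcal D(d\theta).$$

This measure charges the laws at which the shortlist $S$ is available but suboptimal.

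**Corollary 3.1 (Rates).** *Let the feature take $d$ values and suppose $\mathcal T_1<V^*$.*

***(a)*** *No finite budget reaches the ceiling. For all $n\ge m\ge1$,*
$$\Delta_n\ge2^{-d}\big(2^{-d}\Delta_m\big)^{(4n+2d)/m}.$$

***(b)*** *As $n\to\infty$, $\log\Delta_n/\log\mathcal M(n)\to1$. For each $\beta>0$, $\Delta_n=\Theta(n^{-\beta})$ if and only if $\mathcal M(t)=\Theta(t^{-\beta})$.*

***(c)*** *With $\inf\emptyset=\infty$,*
$$\lim_{n\to\infty}\frac1n\log\frac1{\Delta_n}=E^*:=\inf_{x\in\Sigma}\ \max_{S\subseteq\mathsf A(x),\,|S|\le L}\ \inf_{\theta\in F_S}\mathrm{KL}(x\|\theta).$$

**An example.** Take answer counts on two answers with $L=1$. Suppose the prior is invariant under swapping the answers, and that the heavier answer is at least as likely to be true. Then $\mathcal M(t)$ lies between one half of the following quantity and the quantity itself:

$$\mathbb E\big[\,|p_\theta(1)-p_\theta(2)|\,(4\theta_1\theta_2)^{t/2}\big].$$

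For the upper bound, let $h$ return the heavier answer. For the lower bound, keep only $x=(\frac12,\frac12)$ in the supremum and use the symmetry.

If $\theta_1$ is uniform, this gives $\Delta_n=\Theta(n^{-1/2})$ when the heavier answer is always true, and $\Delta_n=\Theta(n^{-1})$ when $p_\theta=\theta$. Thus the per-problem exponential rates of Anonymous (2027, Theorem 2.6) need not survive averaging over problems, even for the best selector.

## 4 WHAT A PROBE OF $k$ SAMPLES CERTIFIES

Theorem 2.2 shows that a probe law need not determine $V^*$, however large $k$ is. It does constrain a definite range of budgets.

**Corollary 4.1 (The horizon).** *Take $L=1$ and a $d$-valued feature carrying at least two answers. The largest $n$ for which $\mathcal T_n\le V_k^\flat+\frac14$ holds for every prior is $\Theta(k+k^2/d)$, with absolute constants.*

For instance, with $k=10^4$ and $d=100$, the error $2\varepsilon_{k,n}$ stays below $10^{-3}$ for all $n\le4\times10^5$.

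The probe ceiling is an infimum, so any one prior that fits the probe gives an upper bound. This has a consequence for voting. Anonymous (2027, Proposition 2.3) shows that plurality is asymptotically optimal under *mass calibration*, $p_\theta=\theta$. Within the horizon, calibration at the level of the probe is enough.

**Corollary 4.2 (Calibration on the probe).** *Let the feature be the answer itself, and suppose $(a^*,X_{1:k})$ has the same law as $k+1$ samples from one problem. If $S_L(n)$ is the accuracy of the $L$ most frequent of $n$ sampled answers, then*

$$\mathcal T_n\le S_L(n)+\sqrt{L/n}+4\varepsilon_{k,n}.$$

## 5 RELATED WORK

**Selection ceilings.** The model and the ceiling $V^*$ are from Anonymous (2027). Bay & Yearick (2026) give the limit of plurality, and Huang et al. (2025) give its sample complexity. Liu (2026) bounds majority-vote accuracy from two moments. Zhang & Amini (2026) find the sharp order of the identification error that finitely many generations leave in test-time ensembling. The square law controls the whole $n$-sample law, and so all selectors at once.

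**Rates of Bayes risk.** For finitely many hypotheses, exact exponents are classical (Chernoff, 1952; Torgersen, 1981). The method of types (Cover & Thomas, 2006) handles general priors, but it loses factors polynomial in $n$ and so does not resolve power laws. The upper half of the margin law is a direct application of Agrawal (2020). Lemma A.1 supplies a converse with the reciprocal constant, using the maximized likelihoods of Shtarkov (1987). The functional $\mathcal M$ is a discounted form of adversarial Bayes risk (Bhagoji et al., 2019; Pydi & Jog, 2020).

**Moments and indistinguishability.** The closest predecessor of the square law is due to Bogdanov et al. (2019). They show that symmetric laws on sufficiently long *bit* strings that agree on $k$ coordinates agree on $n$ coordinates up to $O(n^{3/2})e^{-ck^2/n}$. For i.i.d. mixtures, we remove the prefactor and find the optimal dependence of the horizon on the alphabet. Tian et al. (2017) control a mixing law through its moments by approximating Lipschitz functions. With the Jackson theorem of Newman & Shapiro (1964), that route gives error $O(d\sqrt n/k)$ here, hence a horizon of only $k^2/d^2$. Sample amplification (Axelrod et al., 2022) uses a Markov kernel and adds order $k/\sqrt d$ samples. Our map may be signed, so it predicts accuracy without producing samples.

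**Classical tools.** Truncating the Chebyshev expansion of a monomial is due to Newman & Rivlin (1976), and its random-walk form appears in Sachdeva & Vishnoi (2014). We use the Gegenbauer analogue. Fang & Fawzi (2021) also use squared polynomials to preserve positivity on the sphere. Combining a packing with Tverberg's theorem follows the code construction of Knill et al. (2000).

## 6 DISCUSSION

**What to report.** A ceiling inferred from $k$ samples per problem should be reported with the budgets it covers. Without assumptions on the prior, these end at order $k+k^2/d$.

**Limitations.** The square law concerns the population probe law. We do not bound the number of labelled problems needed to estimate its prediction. The absolute constants in the two sides of Corollary 4.1 are far apart. The margin law is most informative when $d$ is small compared with $\log(1/\Delta_n)$, and evaluating $\mathcal M$ requires knowing the prior. For features with infinitely many values we prove only convergence.

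## 7 CONCLUSION

For every prior on a finite-valued feature, the distance to the identification ceiling is governed by a Kullback–Leibler margin. A labelled probe of $k$ samples determines the best attainable accuracy up to budgets of order $k+k^2/d$, and in general no further.

## A PROOFS FOR THE MARGIN LAW

### A.1 Theorem 2.1(i)

Let $\mathcal F_n=\sigma(X_{1:n})$ and $p_n(a)=\mathbb P[a^*=a\mid\mathcal F_n]$. Optimizing at each sample sequence gives

$$\mathcal T_n=\mathbb E\max_{s\in\mathcal S(X_{1:n})}\langle p_n,s\rangle .$$

A selector may discard a sample, so $\mathcal T_n$ is nondecreasing.

Apply the strong law to each set in a countable algebra generating the feature space. This shows that $\theta$ is $\mathcal F_\infty$-measurable up to null sets. The samples are independent of $a^*$ given $\theta$, so $\mathbb P[a^*=a\mid\mathcal F_\infty]=p_\theta(a)$. Lévy's upward theorem then gives $p_n\to p_\theta$ almost surely.

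Since $\mathsf A$ is finite, $\mathsf A(X_{1:n})=\mathsf A(\theta)$ for all large $n$, almost surely. Bounded convergence gives $\mathcal T_n\to V^*$. □

### A.2 Theorem 2.1(ii)

For $b\in[0,\infty)^d$, write $|b|=\sum_ib_i$ and $\theta^b=\prod_i\theta_i^{b_i}$, with $0^0=1$. For a sequence $w$ with count vector $N(w)$, write $\theta^w=\theta^{N(w)}$.

The expectation defining $\mathcal M$ makes sense for every map $h$. For fixed $x$, the expression $(v-\langle p,h(x)\rangle)e^{-t\mathrm{KL}(x\|\theta)}$ is continuous in $(v,p,\theta)$. Its supremum over $x$ is therefore lower semicontinuous, and so measurable.

**Lemma A.1 (Urn lemma).** *Let $t=n/(1-\delta)+d-1$. For every $x\in\Sigma$ there is a probability law $\pi_x$ on $(\operatorname{supp}x)^n$ such that*

$$\theta^w\ \ge\ \delta^{d-1}\,e^{-t\,\mathrm{KL}(x\|\theta)}\,\pi_x(w)\qquad\text{for all }\theta\in\Sigma\text{ and all }w.$$

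*Proof.* For $b\ne0$, let $\Lambda(b)=\max_{\theta\in\Sigma}\theta^b$. This is positive and is attained at $\theta=b/|b|$. Put $c=tx$, so that

$$e^{-t\mathrm{KL}(x\|\theta)}=\theta^c/\Lambda(c).$$

Call a sequence $w$ of length at most $n$ *admissible* if $N(w)\le c$ coordinatewise. Such a sequence uses only values in $\operatorname{supp}x$. Give it the weight

$$W(w)=\Lambda(c)/\Lambda(c-N(w)).$$

Since $\theta^c=\theta^w\theta^{c-N(w)}\le\theta^w\Lambda(c-N(w))$, we have

$$\theta^w\ge e^{-t\mathrm{KL}(x\|\theta)}\,W(w).\tag{1}$$

Let $Z_j$ be the total weight of admissible sequences of length $j$, so $Z_0=1$. Take one with $j\le n-1$ and put $b=c-N(w)$. Then $|b|=t-j>d$. Its extension $wi$ by the value $i$ is admissible exactly when $b_i\ge1$. In that case, evaluating $\theta^b$ at $\theta=(b-e_i)/(|b|-1)$ gives

$$\Lambda(b)\ge\Lambda(b-e_i)\,\frac{b_i-1}{|b|-1}.$$

Consequently,

$$\sum_{i:\,b_i\ge1}\frac{W(wi)}{W(w)}=\sum_{i:\,b_i\ge1}\frac{\Lambda(b)}{\Lambda(b-e_i)}\ge\frac{\sum_i(b_i-1)_+}{|b|-1}\ge\frac{t-j-d}{t-j-1}.$$

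Summing over $w$ and iterating,

$$Z_n\ge\prod_{j=0}^{n-1}\frac{t-j-d}{t-j-1}=\prod_{i=1}^{d-1}\frac{t-n-i}{t-i}\ge\Big(1-\frac n{t-d+1}\Big)^{d-1}=\delta^{d-1}.$$

Set $\pi_x=W/Z_n$ on admissible sequences of length $n$ and $\pi_x=0$ elsewhere. The claim follows from (1). □

**The lower bound.** Given a selector $g$, define $h(x)=\sum_w\pi_x(w)g(w)$. This lies in $\mathcal S(x)$ by convexity.

If $\mathrm{KL}(x\|\theta)<\infty$, every $w$ charged by $\pi_x$ has $\theta^w>0$. Every $w$ with $\theta^w>0$ has $r(\theta,g(w))\ge0$. Since regret is affine, Lemma A.1 gives

$$\delta^{d-1}\,r(\theta,h(x))\,e^{-t\mathrm{KL}(x\|\theta)}\le\sum_w\theta^w\,r(\theta,g(w)).$$

If the divergence is infinite, the left side is zero and the inequality still holds. Take the supremum over $x$, the expectation over $\theta$, and the infimum over $g$. The result is $\delta^{d-1}\mathcal M(t)\le\Delta_n$.

**The upper bound.** Let $\hat\theta$ be the empirical law of the $n$ samples. Agrawal (2020) proves that for every $\theta\in\Sigma$ and $0\le u<n$,

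$$\mathbb E_\theta\,e^{u\,\mathrm{KL}(\hat\theta\|\theta)}\le(1-u/n)^{-(d-1)}.$$

Given $h$, use the selector $h(\hat\theta)$ and take $u=(1-\delta)n$. The divergence $\mathrm{KL}(\hat\theta\|\theta)$ is almost surely finite, so

$$r(\theta,h(\hat\theta))\le e^{u\mathrm{KL}(\hat\theta\|\theta)}\,\sup_x r(\theta,h(x))e^{-u\mathrm{KL}(x\|\theta)}.$$

Average over the samples, then over $\theta$, and take the infimum over $h$. This gives $\Delta_n\le\delta^{-(d-1)}\mathcal M(u)$. □

### A.3 Corollary 3.1

The function $\mathcal M$ is nonincreasing. For $0<u\le t$, $r\in[0,1]$ and $y\ge0$, we have $re^{-uy}\le(re^{-ty})^{u/t}$. Jensen's inequality therefore gives

$$\mathcal M(u)\le\mathcal M(t)^{u/t}.\tag{2}$$

At $\delta=1/2$ the margin law reads

$$2^{1-d}\mathcal M(2n+d-1)\le\Delta_n\le2^{d-1}\mathcal M(n/2).\tag{3}$$

**(a)** By (3), $\mathcal M(m/2)\ge2^{-d}\Delta_m$. Apply (2) with $u=m/2$ and $t=2n+d$, then monotonicity and the left side of (3). This gives the stated bound. Taking $m=1$ shows that $\Delta_n>0$ for every $n$.

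**(b)** The power-law equivalence follows from (3) and monotonicity.

Put $\psi=-\log\mathcal M$. By (a) and (3), $\psi$ is finite. By Theorem 2.1(i) and (3), $\psi(t)\to\infty$. By (2), $\psi(t)/t$ is nonincreasing. The margin law now gives, with $C_\delta=(d-1)\log(1/\delta)$,

$$(1-\delta)\psi(n)-C_\delta\le\log\frac1{\Delta_n}\le\Big(\frac1{1-\delta}+\frac{d-1}n\Big)\psi(n)+C_\delta .$$

Divide by $\psi(n)$, let $n\to\infty$, and then let $\delta\to0$.

**(c)** By (b), it suffices to show $\psi(t)/t\to E^*$. Write $I_S(x)=\inf_{\theta\in F_S}\mathrm{KL}(x\|\theta)$. All sets $S$ below have $|S|\le L$.

Let $h(x)$ be the indicator of a set $S\subseteq\mathsf A(x)$ maximizing $I_S(x)$. There are finitely many sets. So almost every $\theta$ belongs to $F_S$ for all $S\subseteq\mathsf A(\theta)$ with $r(\theta,\mathbf 1_S)>0$. For such $\theta$, each positive term in the supremum defining $\mathcal M$ has $\mathrm{KL}(x\|\theta)\ge E^*$. Hence $\psi(t)\ge tE^*$.

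Conversely, fix $x$ and keep only that term in the supremum. Since any $h(x)$ is a mixture of indicators,

$$\mathcal M(t)\ge\min_{S\subseteq\mathsf A(x)}\int e^{-t\mathrm{KL}(x\|\theta)}\,\lambda_S(d\theta).$$

The function $\theta\mapsto e^{-\mathrm{KL}(x\|\theta)}$ is continuous, so the $t$-th root of each integral tends to $e^{-I_S(x)}$. Thus $\limsup_t\psi(t)/t\le\max_{S\subseteq\mathsf A(x)}I_S(x)$. Take the infimum over $x$. □

## B PROOFS FOR THE SQUARE LAW

### B.1 Theorem 2.1(iii)

**Lemma B.1 (Low-degree surrogate).** *There are probability laws $Q_\theta$ on $[d]^n$, indexed by $\theta\in\Sigma$, such that each $Q_\theta(w)$ is a polynomial in $\theta$ of degree at most $k$ and*

$$\sup_{\theta\in\Sigma}\mathrm{TV}(Q_\theta,\theta^{\otimes n})\le\varepsilon_{k,n}.$$

*Proof.* We use the following standard facts about the unit sphere in $\mathbb R^d$ (Atkinson & Han, 2012, Chapter 2).

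- The spaces of spherical harmonics of degree $j$ are mutually orthogonal and invariant under orthogonal maps. They consist of restrictions of polynomials of degree $j$.
- There are polynomials $G_j$ with $G_j(1)=1$ such that $y\mapsto G_j(\langle z,y\rangle)$ is a spherical harmonic of degree $j$ for each unit vector $z$.
- These satisfy $G_0=1$, $G_1(s)=s$ and, for $j\ge1$,

$$sG_j(s)=u_jG_{j+1}(s)+(1-u_j)G_{j-1}(s),\qquad u_j=\frac{j+d-2}{2j+d-2}.$$

**A random walk of degrees.** Put $u_0=1$. Let $J_0=0$, and let the chain move from $j$ to $j+1$ with probability $u_j$ and to $j-1$ otherwise. By induction on $n$,

$$s^n=\mathbb E\,G_{J_n}(s).\tag{4}$$

The expected one-step increase of $j(j+d-2)$ is

$$u_j(2j+d-1)-(1-u_j)(2j+d-3)=d-1,$$

including at $j=0$. Hence $\mathbb EJ_n^2\le n(d-1)$ and $\mathbb EJ_n\le\sqrt{nd}$.

Drive the chain by independent uniform variables, moving up when the current variable is at most $u_j$. The sequence $u_j$ is nonincreasing. So two paths at distance $2$ that use the same variables either stay at distance $2$ or merge. Changing one variable therefore changes $J_n$ by at most $2$.

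The bounded-differences inequality (McDiarmid, 1989) gives $\mathbb P[J_n\ge\mathbb EJ_n+y]\le e^{-y^2/(2n)}$ for $y\ge0$. With $\kappa=\mathbb P[J_n\le k]$, it follows that

$$1-\kappa\le\exp\Big(-\frac{(k-\sqrt{nd})_+^2}{2n}\Big)=\varepsilon_{k,n}^2.\tag{5}$$

Also $\kappa>0$, because the chain can alternate between $0$ and $1$.

**Truncating the square roots.** For $w\in[d]^n$, let $\phi_w(z)=z_{w_1}\cdots z_{w_n}$. Then

$$\sum_w\phi_w(z)\phi_w(y)=\langle z,y\rangle^n.$$

Let $\Pi$ be the orthogonal projection onto harmonics of degree at most $k$. By (4), applying $\Pi$ to this identity in one variable, or in both, turns its right side into

$$\sum_{j\le k}\mathbb P[J_n=j]\,G_j(\langle z,y\rangle).$$

Setting $y=z$ gives, at every point of the sphere,

$$\sum_w\phi_w(z)\,\Pi\phi_w(z)=\sum_w\big(\Pi\phi_w(z)\big)^2=\kappa.\tag{6}$$

Define

$$Q_\theta(w)=\kappa^{-1}\big(\Pi\phi_w(\sqrt\theta)\big)^2,$$

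where the square root is coordinatewise. By (6), this is a probability law.

The projection commutes with coordinate sign changes, and each such change sends $\phi_w$ to $\pm\phi_w$. So $(\Pi\phi_w)^2$ is invariant under all sign changes. It is the restriction of a polynomial of degree at most $2k$. Averaging that polynomial over sign changes produces a polynomial of degree at most $k$ in $z_1^2,\dots,z_d^2$ with the same values on the sphere. Thus $Q_\theta(w)$ has degree at most $k$ in $\theta$.

Finally, $\phi_w(\sqrt\theta)=\sqrt{\theta^w}$, so (6) gives

$$\sum_w\sqrt{Q_\theta(w)\,\theta^w}\ \ge\ \kappa^{-1/2}\sum_w\phi_w(\sqrt\theta)\,\Pi\phi_w(\sqrt\theta)=\sqrt\kappa .$$

Le Cam's inequality $\mathrm{TV}(P,Q)^2\le1-(\sum\sqrt{PQ})^2$ and (5) finish the proof. □

**From the lemma to the theorem.** Multiplying monomials by powers of $\sum_i\theta_i=1$ makes each $Q_\theta(w)$ homogeneous of degree $k$. So

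$$Q_\theta(w)=\sum_{w'\in[d]^k}K(w,w')\,\theta^{w'}$$

for a real matrix $K$ depending only on $(d,k,n)$. Put

$$\hat P_n(a,w)=\sum_{w'}K(w,w')P_k(a,w')=\mathbb E\big[\mathbf 1\{a^*=a\}Q_\theta(w)\big].$$

This is a probability law. Since $P_n(a,w)=\mathbb E[\mathbf 1\{a^*=a\}\theta^w]$, convexity gives $\mathrm{TV}(\hat P_n,P_n)\le\varepsilon_{k,n}$.

The accuracy of a selector is the expectation of $(a,w)\mapsto g(w)_a\in[0,1]$. Evaluating it under $\hat P_n$ therefore errs by at most $\varepsilon_{k,n}$, and so does the supremum over $g$.

If $\mathcal D'$ has the same probe law, it has the same $\hat P_n$. Hence, by part (i),

$$\mathcal T_n(\mathcal D)\le\mathcal T_n(\mathcal D')+2\varepsilon_{k,n}\le V^*(\mathcal D')+2\varepsilon_{k,n}.$$

Take the infimum over $\mathcal D'$. □

### B.2 Theorem 2.2

**A packing.** Put $m=d-1$ and $\rho=d/(90k)$. The set $\Sigma'=\{\theta\in\Sigma:\min_i\theta_i\ge1/(2d)\}$ is a copy of $\Sigma$ scaled by $1/2$. Let $\mathcal C$ be a maximal subset of $\Sigma'$ with pairwise $\ell_1$ distances at least $\rho$.

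The $\ell_1$ balls of radius $\rho$ around $\mathcal C$ cover $\Sigma'$. Within the affine hull of $\Sigma$, each ball lies in a translate of $(\rho/2)(\Sigma-\Sigma)$. The Rogers–Shephard inequality (1957) gives

$$\operatorname{vol}(\Sigma-\Sigma)\le\binom{2m}m\operatorname{vol}\Sigma\le4^m\operatorname{vol}\Sigma.$$

Comparing volumes, and using $d\le2m$, $d\le2^m$ and $k\ge m$,

$$|\mathcal C|\ge(4\rho)^{-m}\ge\Big(\frac{4ek}m\Big)^m\ge d\binom{k+m}m .$$

**Matching the probes.** Tverberg's theorem (1966) states that any family of at least $(q-1)(D+1)+1$ points in $\mathbb R^D$ can be split into $q$ parts whose convex hulls share a point. The multinomial laws $\mathrm{Mult}(k,\theta)$ lie in an affine space of dimension $D=\binom{k+m}m-1$, and $q\le d$.

There are therefore disjoint sets $\mathcal C_a\subseteq\mathcal C$, one for each of the $q$ answers, and probability laws $\mu_a$ on them, such that $\int\mathrm{Mult}(k,\theta)\,\mu_a(d\theta)$ does not depend on $a$.

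Draw $a^*$ uniformly and then $\theta\sim\mu_{a^*}$. The counts of $X_{1:k}$ are independent of $a^*$, and given the counts the order is uniform. So $X_{1:k}$ is independent of $a^*$.

The prior that draws $a^*$ and $\theta$ independently from their marginals has the same probe law and ceiling at most $L/q$. Hence $V_k^\flat\le L/q$. Under the original prior, $\theta$ determines $a^*$ and gives it positive mass, so $V^*=1$.

**Decoding.** Let $h(x)$ find a point of $\bigcup_a\mathcal C_a$ nearest to $x$ in $\ell_1$. It returns that point's answer if the answer is in $\mathsf A(x)$, and the empty shortlist otherwise. The selector $h(\hat\theta)$ succeeds whenever $\|\hat\theta-\theta\|_1<\rho/2$ and the truth is sampled.

Since $\mathbb E_\theta\|\hat\theta-\theta\|_1\le\sum_i\sqrt{\theta_i/n}\le\sqrt{d/n}$, Markov's inequality bounds the probability that the first condition fails by $180k/\sqrt{nd}$. The second fails with probability at most

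$$e^{-n/(2d)}\le\sqrt{d/n}\le k/\sqrt{nd}.$$

This proves the bound on $\mathcal T_n$.

**The balanced case.** Here $\rho=1/90$, and independence gives $\mathcal T_d\le1/2$. Each answer has $\theta$-mass at least $1/4$, so $h(x)$ is correct whenever $\|x-\theta\|_1<\rho/2$. For every other $x$, Pinsker's inequality gives $\mathrm{KL}(x\|\theta)\ge\rho^2/8=1/64800$. Hence $\mathcal M(t)\le e^{-t/64800}$. □

### B.3 Corollaries 4.1 and 4.2

**Corollary 4.1.** For $n\le k$, priors with the same probe law have the same $\mathcal T_n$, so $\mathcal T_n\le V_k^\flat$. For $n\le k^2/(10d)$,

$$k/\sqrt n-\sqrt d\ge(\sqrt{10}-1)\sqrt2>3,$$

so $2\varepsilon_{k,n}<1/4$. The horizon is therefore at least $\max\{k,\lfloor k^2/(10d)\rfloor\}$.

If $k\ge d$, Theorem 2.2 gives $V_k^\flat\le1/2$ and $\mathcal T_n>3/4$ for all $n>800^2k^2/d$.

If $k<d$, put $k'=\max\{k,2\}$ and keep $k'$ feature values that carry at least two answers. Theorem 2.2, with both $k$ and $d$ replaced by $k'$, gives the same two inequalities for all $n>800^2k'$. □

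**Corollary 4.2.** Let $\mathcal D'$ keep the marginal of $\theta$ and draw $a^*\sim\theta$. By hypothesis it has the same probe law as $\mathcal D$.

Let $S^*$ be a heaviest set of at most $L$ answers, and $\hat S$ the shortlist chosen by count. Then

$$\theta(\hat S)\ge\hat\theta(\hat S)-\sqrt L\,\|\hat\theta-\theta\|_2\ge\hat\theta(S^*)-\sqrt L\,\|\hat\theta-\theta\|_2 .$$

We have $\mathbb E\|\hat\theta-\theta\|_2\le n^{-1/2}$ and $\mathbb E\,\hat\theta(S^*)=V^*(\mathcal D')$. So under $\mathcal D'$, the count shortlist has accuracy at least $V^*(\mathcal D')-\sqrt{L/n}$.

By Theorem 2.1(iii), its accuracy under $\mathcal D$ differs from its accuracy under $\mathcal D'$ by at most $2\varepsilon_{k,n}$, and $\mathcal T_n\le V^*(\mathcal D')+2\varepsilon_{k,n}$. Combining the three bounds proves the claim. □
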